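# Decoding from Binary Measurements with Cardinality Constraint Least Squares: A Proof by Averaging over Two Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Huang, Jiao, Lu and Yang showed that cardinality constraint least squares recovers an $s$-sparse signal in $\mathbb R^n$, up to a scalar, from $m$ noisy and sign-flipped binary measurements with error $\mathcal O(\sqrt{s\log n/m})$. We give a short, self-contained proof. Averaging a quadratic loss over two translates of a ball does not change the difference between its values at the two centers. Jensen's inequality therefore reduces the theorem to a comparison of two fixed vectors. No restricted eigenvalue, covering argument, Gaussian comparison theorem or uniform noise bound is needed. We also show that the companion guarantee for their generalized Newton algorithm fails for the algorithm's output, and we prove the estimate that holds before the algorithm stops.

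## 1 Introduction

In 1-bit compressive sensing (1-bit CS), introduced in [2], only the sign of each linear measurement of a sparse signal is recorded. Noise may enter before quantization, and the recorded signs may be flipped afterwards. A decoder can ignore all of this and fit a sparse linear model to the signs. The main theorem of Ding, Huang, Jiao, Lu and Yang [5, Theorem 2.1] says that this decoder attains the same rate as in unquantized sparse regression. This paper gives an elementary proof of that theorem.

### 1.1 Notation and 1-bit CS model

Let $\Sigma$ be a positive definite $n\times n$ matrix with extreme eigenvalues $\gamma_{\min}$ and $\gamma_{\max}$, and put $\|x\|_\Sigma=(x^t\Sigma x)^{1/2}$. We write $\|x\|_0$ for the number of nonzero entries of $x$, and $e_1,\dots,e_n$ for the coordinate vectors. As in [5], the observations are
$$
y_i=\eta_i\,\mathrm{sign}(\psi_i^tx^*+\epsilon_i),\qquad i=1,\dots,m.
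$$
Here $\psi_i\sim\mathcal N(0,\Sigma)$, $\epsilon_i\sim\mathcal N(0,\sigma^2)$, and $\eta_i\in\{-1,1\}$ with $\mathbb P[\eta_i=1]=p\ne 1/2$. All these variables are independent. The signal satisfies $\|x^*\|_0\le s\le n$ and $\|x^*\|_\Sigma=1$.

Let $\Psi$ be the matrix with rows $\psi_i^t$, and set
$$
L(x)=\|y-\Psi x\|_2^2,\qquad c=(2p-1)\sqrt{\frac{2}{\pi(\sigma^2+1)}},\qquad \tilde x=cx^*.
$$
Note that $0<|c|<1$. The decoder is any
$$
x_{\ell_0}\in\arg\min\{L(x):\|x\|_0\le s\}.
$$

### 1.2 Previous work

The proof in [5] starts from the inequality
$$
\|\Psi h\|_2^2\le 2\langle h,\Psi^t(y-\Psi\tilde x)\rangle,\qquad h=x_{\ell_0}-\tilde x. \tag{1}
$$
Since $h$ depends on the data, each side needs its own uniform estimate. The left side is bounded through sparse eigenvalues [5, Lemma A.3]. This uses the singular value theorem for subgaussian matrices [11, Theorem 5.39], which rests on a net argument and Bernstein's inequality. The right side is bounded through an estimate of $\|\Psi^t(y-\Psi\tilde x)\|_\infty$ imported from [7, Lemma D.2].

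Plan and Vershynin [10, Corollary 1.6] had earlier treated general constraint sets and nonlinearities, with an error bound in the norm $\|\cdot\|_\Sigma$ stated at confidence $0.99$. They also estimate the two sides of (1), using Gordon's escape theorem and a Gaussian width bound. Catoni [4, Section 4] reduces least squares to a uniform estimate of the joint Gram matrix of covariates and response.

Our method comes from PAC-Bayesian smoothing. Audibert and Catoni [1] applied it to differences of squared losses. Oliveira [9] used Gaussian smoothing to bound the smallest sample eigenvalue, and controlled the resulting trace term separately. The closest precedent is Zhivotovskiy's proof of the singular value theorem [12, Section 2.1], where uniform measures on two small balls replace a net. That device is borrowed here. Localization by convexity is standard, and so are our two preliminary lemmas.

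### 1.3 Contributions

(1) We prove [5, Theorem 2.1] without estimating either side of (1). We smooth the loss itself, in the same way at the target and at a competitor, so that the two trace terms cancel. To our knowledge this proof is new. It occupies Appendices A and B and uses no result from the papers above.

> *If a distant sparse vector fits the data as well as $\tilde x$, then a ball around it fits, on average, as well as a ball around $\tilde x$. One application of Markov's inequality shows that this is unlikely.*

(2) We examine the second theorem of [5], on the generalized Newton algorithm (GNA). Read as a guarantee for the algorithm's output, it is false. We give a counterexample and prove the estimate that holds before termination.

Section 2 states the results on the decoder, Section 3 treats GNA, and Section 4 concludes. The proofs are in the appendices.

## 2 Decoding with cardinality constraint least squares

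The argument gives a tail bound for every sample size.

**Theorem 2.1.** Let $0<\delta\le 2/5$. With probability at least
$$
1-4^{s+1}\binom ns e^{-m\delta^2/2500},
$$
every $x$ with $\|x\|_0\le s$ and $L(x)\le L(\tilde x)$ satisfies $\|x-\tilde x\|_\Sigma<3\delta$. In particular, this holds for $x=x_{\ell_0}$.

*Proof.* See Appendix B.1. ∎

A choice of $\delta$ gives the main theorem of [5].

**Theorem 2.2** (cf. [5, Theorem 2.1]). Let
$$
0<C_1\le \frac{10^{-3}}{\max\{1,\gamma_{\min}\}},\qquad C_2\ge1,\qquad C_3\ge0. \tag{2}
$$
If $n>m\ge \frac{16(C_2+1)^2}{C_1}\,s\log\frac{en}{s}$, then with probability at least $1-1/n^2$,
$$
\|x_{\ell_0}/c-x^*\|_2\le\frac{9(\sigma+1+C_3)}{\sqrt{C_1}\,\gamma_{\min}\,|p-1/2|}\sqrt{\frac{s\log n}{m}}. \tag{3}
$$

*Proof.* See Appendix B.2. ∎

**Remark 2.1.** In [5], $C_1$ and $C_2$ have no assigned values. They are the generic constants of [5, Lemma A.1] and may depend on the subgaussian norm of the rows, that is, on $\gamma_{\max}$. That lemma stays true when $C_1$ is decreased or $C_2$ is increased, so (2) can always be arranged.

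Some dependence of $C_1$ on the scale of $\Sigma$ is necessary. With the constants fixed, replacing $(\Sigma,x^*)$ by $(t\Sigma,x^*/\sqrt t)$ multiplies the left side of (3) by $t^{-1/2}$ and the right side by $t^{-1}$. We have not optimized the numerical constants.

**Remark 2.2.** The statement in [5] also assumes $C_3\ge\|x^*\|_1$, $m\ge 4C_1C_2^{-2}\log n$ and $s\le e^{1-C_1/2}n$. These assumptions are not needed here. The failure probability in [5] is $2/n^3+4/n^2$. Under the hypotheses of Theorem 2.2, our proof gives
$$
\|x_{\ell_0}/c-x^*\|_\Sigma\le\frac{300}{|c|}\sqrt{\frac{s\log(en/s)}{m}} \tag{4}
$$
with failure probability at most $(s/(en))^{2s}$. As in [10], the bound does not involve $\|x^*\|_1$, which can be of order $\sqrt s$.

## 3 Generalized Newton algorithm

Nothing in this section is used for Theorems 2.1 and 2.2.

GNA is hard thresholding pursuit [6] with a step size $\tau$. Start from $x^0=0$. Given $x^k$, put $d^k=\Psi^t(y-\Psi x^k)/m$, and let $A^k$ index the $s$ entries of $x^k+\tau d^k$ that are largest in modulus. Then $x^{k+1}$ minimizes $L$ among vectors supported in $A^k$. Once two consecutive active sets agree, the iterates are constant and the algorithm stops.

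Let $C_*$ and $C^*$ be the infimum and supremum of
$$
\frac{\|\Psi v\|_2^2}{m\|v\|_1\|v\|_\infty}\qquad\text{over } 0<\|v\|_0\le 2s.
$$
The definition in [5] has $n$ in place of $m$, but its proofs use $m$. The counterexample below applies to both versions.

### 3.1 The output of GNA

Theorem 3.1 of [5] allows any $0<\tau<4/(9\gamma_{\max}\sqrt s)$. It asserts that, with probability at least $1-2/n^3-6/n^2$,
$$
\|x^k/c-x^*\|_\infty\le\frac{9(1+\sigma+C_3)}{\sqrt{C_1}\,C_*|p-1/2|}\sqrt{\frac{\log n}{m}} \tag{5}
$$
for all $k$ beyond an explicit threshold. However, GNA can stop at a wrong support. Failure on correlated designs is familiar for greedy methods; see, for example, [8, Appendix A].

**Proposition 3.1.** Take $n=m+1$, $s=1$, $x^*=e_1$, $\sigma=0$, $p=1$ and
$$
\Sigma=\begin{pmatrix}1&2\\2&5\end{pmatrix}\oplus \mathbf I_{n-2}.
$$
With probability tending to one as $m\to\infty$, we have $C_*\ge1/20$ and $A^k=\{2\}$ for all $k\ge0$ and all $\tau\in(0,1]$.

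*Proof.* See Appendix C. ∎

In this example the left side of (5) is at least $1$ for every $k$. For any fixed $C_1,C_2>0$ and $C_3\ge1$, the hypotheses of [5] hold for large $m$, and the right side tends to zero. Thus (5) fails for the output of GNA, as does the support recovery claim [5, Proposition 3.2]. The reason is that the contraction in [5, Lemma E.2] holds only before termination.

### 3.2 Estimation error before termination

The argument of [5, Lemmas E.1–E.3] does give the following estimate, for which we include a condensed proof. Put $F=L/(2m)$ and $N=\|\nabla F(\tilde x)\|_\infty$.

**Proposition 3.2.** Suppose that $C_*>0$, $0<\tau\sqrt sC^*<1$, and $A^j\ne A^{j-1}$ for $1\le j<k$. Then
$$
\|x^k-\tilde x\|_\infty\le\frac{2N}{C_*}+\sqrt{\frac{2\zeta^k\max\{F(0)-F(\tilde x),0\}}{C_*}},
\qquad \zeta=1-\frac{2\tau C_*(1-\tau\sqrt sC^*)}{\sqrt s(1+s)}.
$$
Moreover, if $m\ge7\log n$, then $N\le25\sqrt{\gamma_{\max}\log n/m}$ with probability at least $1-2/n^2$.

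*Proof.* See Appendix D. ∎

## 4 Conclusions

The error bound for cardinality constraint least squares follows from the population loss, one scalar exponential moment, and an average over two balls. Sparsity enters only through the number and dimension of the subspaces that can contain the decoder. The guarantee holds for every sparse vector whose loss is at most $L(\tilde x)$, but GNA need not find such a vector.

## Appendix A. Preliminaries

The first lemma is Brillinger's identity [3] for this model; see also [7, Lemma 2.1].

**Lemma A.1.** We have $\mathbb E[y_1\psi_1]=\Sigma\tilde x$. Consequently,
$$
\mathbb E(y_1-\psi_1^tx)^2=1-c^2+\|x-\tilde x\|_\Sigma^2\qquad\text{for all }x\in\mathbb R^n.
$$

*Proof.* Let $g=\psi_1^tx^*+\epsilon_1\sim\mathcal N(0,1+\sigma^2)$. The centered vector $\psi_1-g\,\Sigma x^*/(1+\sigma^2)$ is jointly Gaussian with $g$ and uncorrelated with it. It is therefore independent of $y_1=\eta_1\mathrm{sign}(g)$. Hence
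$$
\mathbb E[y_1\psi_1]=\frac{(2p-1)\,\mathbb E|g|}{1+\sigma^2}\,\Sigma x^*=c\,\Sigma x^*.
$$
Now expand the square, using $y_1^2=1$ and $\|\tilde x\|_\Sigma^2=c^2$. ∎

The second lemma is the usual exponential moment computation for a subexponential variable.

**Lemma A.2.** Let $Z,Z'$ be standard normal variables, possibly dependent, and let $|X|\le b|Z|(1+2|Z'|)$ with $b>0$. Then
$$
\mathbb Ee^{\lambda X}\le\exp(\lambda\,\mathbb EX+50b^2\lambda^2)\qquad\text{for }|\lambda|\le 1/(10b).
$$

*Proof.* Put $Y=X/(10b)$. The inequality $2|uv|\le u^2+v^2$ gives
$$
|Y|\le\frac1{20}+\frac35\cdot\frac{Z^2}{4}+\frac25\cdot\frac{Z'^2}{4}.
$$
By convexity, $\mathbb Ee^{|Y|}\le e^{1/20}\,\mathbb Ee^{Z^2/4}=e^{1/20}\sqrt2<3/2$. For $|\theta|\le1$, the exponential series gives $e^{\theta Y}\le1+\theta Y+\theta^2(e^{|Y|}-1)$. Take expectations with $\theta=10b\lambda$ and use $1+t\le e^t$. ∎

## Appendix B. Proofs of Theorems 2.1 and 2.2

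### B.1 Proof of Theorem 2.1

Set $\lambda=1/2500$.

**Step 1: two points.** Fix $u,v$ with $\|v-\tilde x\|_\Sigma\le\delta$ and $2\delta\le\|u-\tilde x\|_\Sigma\le4\delta$. Then $L(v)-L(u)$ is a sum of $m$ independent copies of
$$
X=(y_1-\psi_1^tv)^2-(y_1-\psi_1^tu)^2=2\,\psi_1^t(u-v)\Big(y_1-\psi_1^t\frac{u+v}{2}\Big).
$$
Lemma A.1 gives $\mathbb EX\le-3\delta^2$. Also $\|u-v\|_\Sigma\le5\delta$ and $\|(u+v)/2\|_\Sigma\le|c|+5\delta/2\le2$. So Lemma A.2 applies with $b=10\delta$, and
$$
\mathbb E\,e^{\lambda(L(v)-L(u))}\le e^{m(-3\lambda+5000\lambda^2)\delta^2}=e^{-\lambda m\delta^2}. \tag{6}
$$

**Step 2: two balls.** For each set $S$ of $s$ indices, let $T=\mathrm{span}(\{x^*\}\cup\{e_j:j\in S\})$. Define a ball and a shell in $T$ by
$$
B=\{w\in T:\|w\|_\Sigma\le\delta\},\qquad K=\{u\in T:2\delta\le\|u-\tilde x\|_\Sigma\le4\delta\}.
$$
Normalize Lebesgue measure on $T$ so that $B$ has volume $1$. Since $K\subset\tilde x+4B$ and $\dim T\le s+1$, the shell has volume at most $4^{s+1}$. Put
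$$
W_S=\int_{\tilde x+B}\int_K e^{\lambda(L(v)-L(u))}\,du\,dv.
$$
By (6) and Tonelli's theorem, $\mathbb EW_S\le4^{s+1}e^{-\lambda m\delta^2}$.

Now suppose that some $x$ with $\|x\|_0\le s$ satisfies $L(x)\le L(\tilde x)$ and $\|x-\tilde x\|_\Sigma\ge3\delta$. Choose $S$ containing its support. Let $z\in T$ be the point of the segment $[\tilde x,x]$ with $\|z-\tilde x\|_\Sigma=3\delta$. Then $z+B\subset K$, and $L(z)\le L(\tilde x)$ by convexity.

Since $L$ is quadratic and $B=-B$, every $a\in T$ satisfies
$$
\int_{a+B}L(u)\,du=L(a)+\int_B\|\Psi w\|_2^2\,dw.
$$
The last term does not depend on $a$. It therefore cancels when we apply Jensen's inequality:
$$
W_S\ge\int_{\tilde x+B}\int_{z+B}e^{\lambda(L(v)-L(u))}\,du\,dv\ge e^{\lambda(L(\tilde x)-L(z))}\ge1.
$$
So such an $x$ can exist only if $\sum_SW_S\ge1$. By Markov's inequality, this has probability at most $\binom ns4^{s+1}e^{-\lambda m\delta^2}$. ∎

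### B.2 Proof of Theorem 2.2

Put $\Lambda=s\log(en/s)$ and $\delta=100\sqrt{\Lambda/m}$. The hypotheses give $n>m\ge64000\Lambda\ge64000s$. Hence
$$
\delta\le\frac25,\qquad 4^{s+1}\le16^s\le e^\Lambda,\qquad \binom ns\le e^\Lambda,\qquad \log n\le\Lambda\le2s\log n.
$$
Theorem 2.1 now gives (4), with failure probability at most $e^{2\Lambda-4\Lambda}\le n^{-2}$. Since $1/|c|\le0.63(\sigma+1)/|p-1/2|$, it follows that
$$
\|x_{\ell_0}/c-x^*\|_2\le\frac{270(\sigma+1)}{\sqrt{\gamma_{\min}}\,|p-1/2|}\sqrt{\frac{s\log n}{m}}.
$$
Finally, $270<9\sqrt{1000}\le9/\sqrt{C_1\gamma_{\min}}$ by (2). This proves (3). ∎

## Appendix C. Proof of Proposition 3.1

Let $\bar X$ be the mean of $m$ independent copies of a variable $X$ as in Lemma A.2. The exponential Markov inequality with $\lambda=\pm t/(100b^2)$ gives
$$
\mathbb P\big[|\bar X-\mathbb EX|>t\big]\le2e^{-mt^2/(200b^2)},\qquad 0\le t\le10b. \tag{7}
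$$
Apply (7), with $b=3$ and $t=m^{-1/4}$, to each entry of $\Psi^t\Psi/m$ and $\Psi^ty/m$. By a union bound, with probability tending to one,
$$
\Psi^t\Psi/m=\Sigma+o(1),\qquad d^0=\Psi^ty/m=c(e_1+2e_2)+o(1),
$$
where the errors are uniform over entries. On this event, for large $m$,
$$
A^0=\{2\},\qquad x^1=\big(2c/5+o(1)\big)e_2,\qquad d^1=(c/5)e_1+o(1).
$$
Thus $A^1=\{2\}$ for every $\tau\le1$, and the iteration is constant from then on.

Finally, $\gamma_{\min}=3-2\sqrt2>1/6$. For $\|v\|_0\le2$ we therefore have
$$
\|\Psi v\|_2^2/m\ge\|v\|_2^2/6-o(1)\|v\|_1^2\ge\big(1/12-o(1)\big)\|v\|_1^2,
$$
so $C_*\ge1/20$ for large $m$. ∎

## Appendix D. Proof of Proposition 3.2

Put $A^{-1}=\emptyset$. Fix $0\le j<k$, and write $x=x^j$, $d=d^j$ and $J=A^j\setminus A^{j-1}\ne\emptyset$. The vector $x$ vanishes outside $A^{j-1}$, and $d$ vanishes on $A^{j-1}$. The selection rule therefore gives $\|d_J\|_2\ge\|d\|_\infty$.

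Let $w$ equal $\tau d$ on $J$, equal $-x$ on $A^{j-1}\setminus A^j$, and vanish elsewhere. The second group has at most $|J|$ entries, each no larger in modulus than any entry of the first. Hence $\|w\|_1\|w\|_\infty\le2\tau^2\sqrt s\|d_J\|_2^2$. Since $x+w$ is supported in $A^j$,
$$
F(x^{j+1})\le F(x)-\tau\|d_J\|_2^2+\frac{\|\Psi w\|_2^2}{2m}\le F(x)-\tau(1-\tau\sqrt sC^*)\|d\|_\infty^2. \tag{8}
$$

For $v=\tilde x-x$, only indices in the support of $x^*$ contribute to $\langle d,v\rangle$. Using $\|v\|_2^2\le\|v\|_1\|v\|_\infty$, we get
$$
F(x)-F(\tilde x)=\langle d,v\rangle-\frac{\|\Psi v\|_2^2}{2m}\le\sqrt s\|d\|_\infty\|v\|_2-\frac{C_*}{2}\|v\|_2^2\le\frac{s\|d\|_\infty^2}{2C_*}. \tag{9}
$$
Since $s\le\sqrt s(1+s)$ and $0<\zeta<1$, combining (8) and (9) and iterating gives
$$
F(x^k)-F(\tilde x)\le\zeta^k\big(F(0)-F(\tilde x)\big).
$$

Let $h=x^k-\tilde x$ and $t=\|h\|_\infty-2N/C_*$. If $t\le0$, the first assertion holds. Otherwise it follows from
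$$
F(x^k)-F(\tilde x)\ge\|h\|_1\Big(\frac{C_*}{2}\|h\|_\infty-N\Big)\ge\frac{C_*t^2}{2}.
$$

For the second assertion, the $n$ coordinates of $\nabla F(\tilde x)$ have mean zero by Lemma A.1. Apply (7) to each with $b=\sqrt{\gamma_{\max}}$ and $t=25b\sqrt{\log n/m}$, and take a union bound. ∎

## References

[1] J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Ann. Statist.* 39 (2011), 2766–2794.

[2] P. T. Boufounos and R. G. Baraniuk. 1-bit compressive sensing. *Proc. Conference on Information Sciences and Systems*, 2008.

[3] D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, Wadsworth, 1983.

[4] O. Catoni. PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. arXiv:1603.05229, 2016.

[5] Z. Ding, J. Huang, Y. Jiao, X. Lu and Z. Yang. Robust decoding from binary measurements with cardinality constraint least squares. arXiv:2006.02890, 2020.

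[6] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.* 49 (2011), 2543–2563.

[7] J. Huang, Y. Jiao, X. Lu and L. Zhu. Robust decoding from 1-bit compressive sampling with ordinary and regularized least squares. *SIAM J. Sci. Comput.* 40 (2018), A2062–A2086.

[8] J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random sparse recovery in nearly-linear time. arXiv:2203.04002, 2022.

[9] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[10] Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* 62 (2016), 1528–1537. Numbering follows arXiv:1502.04071.

[11] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[12] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.
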